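# A Short Proof of the Bias and Variance Expansions for a Kernel Type Estimator of a Cyclic Poisson Intensity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Helmers, Mangku and Zitikis found the asymptotic bias, variance and mean-squared error of a truncated kernel estimator of a cyclic Poisson intensity, assuming that the period is estimated accurately enough. We derive all these results from one pathwise inequality, which compares the estimator with the one that uses the true period. The assumptions on the period estimator are unchanged, piecewise Lipschitz kernels are replaced by kernels of bounded variation, and the truncation level may tend to infinity arbitrarily slowly. For the variance expansion we assume that the intensity is bounded near the point of estimation or that the kernel is Lipschitz. An example shows that the expansion can fail otherwise.

*Mathematics Subject Classification:* 60G55, 62G05, 62G20

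*Keywords and Phrases:* cyclic Poisson process, estimated period, kernel estimator, envelope function, bias, variance

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001) determined the asymptotic mean and variance of an estimator of a Poisson intensity $\lambda$ in the following setting:

a) The function $\lambda$ is periodic, and its period has to be estimated.

b) The data are the points of a single realization that fall in an interval $W_n$.

c) The length of $W_n$ tends to infinity.

The underlying kernel estimator was introduced, and shown to be consistent, in HMZ (1999). Helmers and Zitikis (1999) treat known periods. For estimators of the period, see Vere-Jones (1982), Helmers and Mangku (2003), and Belitser, Serra and van Zanten (2013).

We give a short proof of the main results of HMZ (2001). They appear below, under their original numbers, as Theorems 1.2–1.5 and Corollaries 1.1 and 1.2. We first list the definitions and the assumptions that hold throughout.

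The Poisson process $X$ on $\mathbf R$ has a locally integrable intensity $\lambda$ with period $\tau>0$. We estimate $\lambda$ at a Lebesgue point $s$, so that $\int_{-t}^t|\lambda(s+x)-\lambda(s)|\,dx=o(t)$ as $t\downarrow0$. The windows $W_n$ are bounded intervals containing $0$. Their lengths $|W_n|$ and the bandwidths $h_n>0$ satisfy
$$h_n\to0,\qquad N_n:=|W_n|h_n\to\infty .$$
The kernel $K$ is a bounded Borel probability density that vanishes outside $[-1,1]$ and is continuous almost everywhere.

Given an estimator $\hat\tau_n\ge0$ of $\tau$ and non-random positive numbers $D_n\to\infty$, put
$$\hat\lambda_n:=\frac{\hat\tau_n}{N_n}\int_{W_n}\sum_{k\in\mathbf Z}K\Big(\frac{x-s-k\hat\tau_n}{h_n}\Big)X(dx),\qquad \hat\lambda_n^\diamond:=\hat\lambda_n\mathbf I\{\hat\lambda_n\le D_n\},\tag{1.1}$$
with $\hat\lambda_n:=0$ if $\hat\tau_n=0$. The estimator studied by HMZ (2001) is $\hat\lambda_n^\diamond$.

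Let $\tilde\lambda_n$ denote $\hat\lambda_n$ with $\tau$ in place of $\hat\tau_n$. This is a linear functional of $X$, so its mean and variance can be computed directly. Our first theorem allows us to transfer them to $\hat\lambda_n^\diamond$. We write $\|\xi\|_p:=(\mathbf E|\xi|^p)^{1/p}$, and we use the following assumption only when rates are required.

**Assumption 1.1** *Either i) $K$ has bounded variation and $\lambda$ is bounded in a neighbourhood of $s$, or ii) $K$ is Lipschitz on $\mathbf R$.*

**Theorem 1.1** *Let $p\in\{1,2\}$. Let the numbers $r_n$ satisfy, for large $n$,*
$$N_n^{-2}\le r_n\le1\ \text{ if }p=1,\qquad N_n^{-1/2}\le r_n\le1\ \text{ if }p=2 .$$
*Suppose that $r_n\equiv1$ or that Assumption 1.1 holds. If*
$$\mathbf P\Big\{\frac{|W_n|}{h_n}|\hat\tau_n-\tau|\ge\delta r_n\Big\}=o\Big(\frac{r_n^p}{D_n^p}\Big)\quad\text{for every }\delta>0,\tag{1.2}$$
*then $\|\hat\lambda_n^\diamond-\tilde\lambda_n\|_p=o(r_n)$.*

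Each of the next four theorems corresponds to one choice of $p$ and $r_n$. The case $p=1$ gives the results on the mean.

**Theorem 1.2** *If*
$$\mathbf P\Big\{\frac{|W_n|}{h_n}|\hat\tau_n-\tau|\ge\delta\Big\}=o\Big(\frac1{D_n}\Big)\quad\text{for every }\delta>0,\tag{1.3}$$
*then $\mathbf E\hat\lambda_n^\diamond\to\lambda(s)$.*

**Theorem 1.3** *Suppose that $\lambda''(s)$ exists and is finite, that $K$ is symmetric and of bounded variation, and that $h_n^2|W_n|\to\infty$. If*
$$\mathbf P\Big\{\frac{|W_n|}{h_n^3}|\hat\tau_n-\tau|\ge\delta\Big\}=o\Big(\frac{h_n^2}{D_n}\Big)\quad\text{for every }\delta>0,\tag{1.4}$$
*then*
$$\mathbf E\hat\lambda_n^\diamond=\lambda(s)+\tfrac12\beta h_n^2+o(h_n^2),\qquad \beta:=\lambda''(s)\int_{-1}^1u^2K(u)\,du.\tag{1.5}$$

The case $p=2$ gives the results on the variance and the mean-squared error.

**Theorem 1.4** *If*
$$\mathbf P\Big\{\frac{|W_n|}{h_n}|\hat\tau_n-\tau|\ge\delta\Big\}=o\Big(\frac1{D_n^2}\Big)\quad\text{for every }\delta>0,\tag{1.6}$$
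*then $\mathbf{Var}\,\hat\lambda_n^\diamond\to0$.*

**Corollary 1.1** *Under (1.6), $\mathbf E(\hat\lambda_n^\diamond-\lambda(s))^2\to0$.*

**Theorem 1.5** *Suppose that Assumption 1.1 holds. If*
$$\mathbf P\Big\{\frac{|W_n|^{3/2}}{h_n^{1/2}}|\hat\tau_n-\tau|\ge\delta\Big\}=o\Big(\frac1{D_n^2N_n}\Big)\quad\text{for every }\delta>0,\tag{1.7}$$
*then*
$$\mathbf{Var}\,\hat\lambda_n^\diamond=\frac{\sigma^2}{N_n}+o\Big(\frac1{N_n}\Big),\qquad\sigma^2:=\tau\lambda(s)\int_{-1}^1K^2(u)\,du.\tag{1.8}$$

**Corollary 1.2** *Suppose that $\lambda''(s)$ exists and is finite, that $K$ is symmetric and of bounded variation, and that (1.7) holds. Then*
$$\mathbf E(\hat\lambda_n^\diamond-\lambda(s))^2=\frac{\sigma^2}{N_n}+\frac{\beta^2h_n^4}4+o\Big(\frac1{N_n}+h_n^4\Big).\tag{1.9}$$

When $\sigma^2\beta\ne0$, the leading part of (1.9) is smallest at $h_n=\{\sigma^2/(\beta^2|W_n|)\}^{1/5}$, where it equals $\frac54(\sigma^2)^{4/5}|\beta|^{2/5}|W_n|^{-4/5}$.

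Conditions (1.3), (1.4), (1.6) and (1.7) are exactly those of HMZ (2001). For the expansions, those authors take $K$ to be Lipschitz between finitely many discontinuities, which implies bounded variation. They also require $D_n\ge ch_n^{-\epsilon}$ in Theorem 1.3, $D_n\ge cN_n^\epsilon$ in Theorem 1.5, and both in Corollary 1.2. We need neither bound.

HMZ (2001) introduce $\lambda$ as locally integrable and state, below their formula (1.9), that the intensities being estimated are bounded. All their results for bounded intensities are contained in those above. If one reads their statements as allowing unbounded intensities, they are still covered, except for Theorem 1.5 when $K$ is discontinuous and $\lambda$ is unbounded near $s$. In that case the statement is false in general, as we show in Section 2.

## 2. Discussion: earlier arguments and the role of boundedness

The closest earlier proof, and the only one known to us for an estimated period, is that of HMZ. We refer throughout to their 2001 report and have not consulted the journal version. Their proof treats the four theorems in turn, through forty auxiliary lemmas, statements and propositions. It approximates $K$ by Lipschitz functions or cuts it at its jumps, and it uses moments of arbitrarily high order.

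We keep two of its ingredients: the restriction to an event on which $\hat\tau_n$ is close to $\tau$, and the computation of moments for a known period. The remaining work is done by inequality (3.5) below. It bounds the effect of estimating $\tau$ by a known-period estimator with a small non-random kernel, and the effect of truncation by the tail of one Poisson variable. The indicator that $\hat\tau_n$ is inaccurate is multiplied only by the constant $D_n$. The dependence between $\hat\tau_n$ and $X$ therefore never has to be examined.

Removing an estimated parameter by means of a non-random envelope is a standard device in empirical process theory; see van der Vaart and Wellner (2007, Theorem 2.3 and Section 3.3). Our envelope is built from the local oscillation of $K$. The bounds on its integral in Lemma 3.3 are classical properties of the averaged modulus of smoothness (Sendov and Popov, 1988). In periodic regression, Hall, Reimann and Rice (2000) showed that estimating the period leaves the first-order properties of the curve estimator unchanged. No result from these works is assumed below.

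We now show that Assumption 1.1 cannot be deleted from Theorem 1.5. This example is not used in Section 3. Take $\tau=1$, $s=0$, $K=\frac12\mathbf I_{[-1,1]}$ and, on $[0,1)$,
$$\lambda=1+\sum_{j\ge3}\frac{2^j}{j}\mathbf I_{I_j},\qquad I_j:=(2^{-j},\,2^{-j}+4^{-j}].$$
The $j$th summand has integral $2^{-j}/j$, so $\lambda$ is locally integrable and $0$ is a Lebesgue point. For $n\ge3$ let $h=h_n=2^{-n}$, $T=4^n$, $W_n=[0,T]$ and $D_n=N_n=2^n$. Put
$$B:=\mathbf I\{X([\tfrac12,\tfrac34])=0\},\qquad\hat\tau_n:=1+2Bh^2/T .$$
Then $\mathbf P\{B=1\}=e^{-1/4}$. Condition (1.7) holds because $T^{3/2}h^{-1/2}|\hat\tau_n-1|\le2h^{1/2}\to0$.

On $\{B=b\}$ we have $\hat\lambda_n=\hat\tau_nX(U_b)/(2N_n)$, where
$$U_b:=W_n\cap\bigcup_{k=0}^T\big(k+2bkh^2/T+[-h,h]\big).$$
The set $U_b$ misses $[\frac12,\frac34]$, so $X(U_b)$ is independent of $B$. Passing from $U_0$ to $U_1$ removes $T$ intervals of length at most $2h^2$ on which $\lambda=1$, and adds at least the sets $k+I_n$ with $T/2\le k<T$. Hence
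$$\mathbf E(\hat\lambda_n\mid B=1)-\mathbf E(\hat\lambda_n\mid B=0)\ge\frac1{2Th}\Big(\frac T2\cdot\frac hn-2Th^2\Big)=\frac1{4n}-2^{-n}.$$
Since $\mathbf EX(U_b)\le(T+1)\int_{-2h}^{2h}\lambda=O(N_n)$, truncation changes each conditional mean by at most $\mathbf E(\hat\lambda_n^2\mid B=b)/D_n=O(2^{-n})$. Thus, for some $c>0$ and all large $n$,
$$\mathbf{Var}\,\hat\lambda_n^\diamond\ge\mathbf{Var}\,\mathbf E(\hat\lambda_n^\diamond\mid B)\ge c/n^2,$$
whereas (1.8) would give $O(2^{-n})$.

## 3. Proofs

In their proofs, HMZ (2001, Assumption 3.1) allow any kernel that, for each $\alpha>0$, is within $\alpha$ of a continuous function on finitely many compact intervals covering $[-1,1]$ up to measure $\alpha$. Such a kernel has oscillation at most $2\alpha$ at each interior point of these intervals. Letting $\alpha\to0$ shows that it is continuous almost everywhere, so our assumptions cover it.

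We write $T:=|W_n|$, $M:=\sup K$ and $J:=\mathbf I_{[-2,2]}$, and usually drop the index $n$. All statements are made for $n$ beyond a non-random threshold. In particular, we assume that
$$4h<\tau,\qquad|s|+h\le T/2.\tag{3.1}$$
We use Campbell's formulas (Kingman, 1993, Section 3.2): for bounded Borel $\varphi$ with bounded support, $\int\varphi\,dX$ has mean $\int\varphi\lambda\,dx$ and variance $\int\varphi^2\lambda\,dx$.

Define
$$S(f):=\frac\tau N\int_W\sum_{k\in\mathbf Z}f\Big(\frac{x-s-k\tau}h\Big)X(dx).$$
The map $S$ is linear and monotone, and $\tilde\lambda=S(K)$.

**Lemma 3.1** *Let $f=f_n\ge0$ be uniformly bounded Borel functions vanishing outside $[-2,2]$. Then*
$$\mathbf ES(f)=\big(1+O(1/T)\big)\int f(u)\lambda(s+hu)\,du=\lambda(s)\int f(u)\,du+o(1),\tag{3.2}$$
$$\mathbf{Var}\,S(f)=\frac\tau N\,\mathbf ES(f^2).\tag{3.3}$$

**Proof.** The substitution $x=s+k\tau+hu$ and periodicity give
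$$\mathbf ES(f)=\int f(u)\lambda(s+hu)\,\frac\tau T\,\#\{k:s+hu+k\tau\in W\}\,du .$$
The count differs from $T/\tau$ by at most $1$, which proves the first equality in (3.2). The second holds because $\int_{-2}^2|\lambda(s+hu)-\lambda(s)|\,du\to0$.

Since $4h<\tau$, for each $x$ at most one term of the sum defining $S(f)$ is non-zero. The square of the sum is therefore the sum of the squares, and (3.3) follows. □

### 3.1 Proof of Theorem 1.1

Condition (1.2) remains true when $\delta$ is replaced by a sequence $\delta_n\downarrow0$ that decreases slowly enough. Indeed, choose $n_1<n_2<\cdots$ so that the probability in (1.2) with $\delta=1/j$ is at most $(r_n/D_n)^p/j$ for $n\ge n_j$, and set $\delta_n:=1/j$ for $n_j\le n<n_{j+1}$. Put
$$A:=\{|\hat\tau-\tau|<\delta_nrh/T\},\qquad\eta:=2\delta_nr/\tau .$$
Then
$$\eta=o(r),\qquad\|D\,\mathbf I\{A^c\}\|_p=o(r),\tag{3.4}$$
and we may assume that $\eta\le1$. Define
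$$\omega(u):=\sup_{|v-u|<\eta}K(v)-\inf_{|v-u|<\eta}K(v),\qquad g:=\omega+\eta MJ,\qquad Z:=3M\,S(J).$$
The function $\omega$ is lower semicontinuous, hence Borel. The function $g$ is non-random and satisfies $0\le g\le2MJ$.

**Lemma 3.2** *We have*
$$|\hat\lambda^\diamond-\tilde\lambda|\le S(g)+D\,\mathbf I\{A^c\}+Z\,\mathbf I\{Z>D\}.\tag{3.5}$$

**Proof.** Suppose first that $A$ occurs. Then $|\hat\tau/\tau-1|\le\eta h/(2T)\le\eta/4$, and so $\hat\tau\ge3\tau/4$. For $x\in W$ and $k\in\mathbf Z$, put $u:=(x-s-k\tau)/h$ and $\hat u:=(x-s-k\hat\tau)/h$. We claim that
$$\Big|\frac{\hat\tau}\tau K(\hat u)-K(u)\Big|\le g(u).\tag{3.6}$$
The left-hand side vanishes unless $|u|\le1$ or $|\hat u|\le1$. In either of these cases, (3.1) and $|x|\le T$ (recall that $0\in W$) give
$$|k|\le\frac{|x|+|s|+h}{\min(\tau,\hat\tau)}\le\frac{2T}\tau,\qquad\text{so}\qquad|\hat u-u|=\frac{|k|\,|\hat\tau-\tau|}h<\eta .$$
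Hence $|u|\le2$, and the left-hand side of (3.6) is at most $|K(\hat u)-K(u)|+\eta M\le g(u)$. This proves the claim.

Summing (3.6) over $k$ and integrating against $X$, we find that on $A$
$$|\hat\lambda-\tilde\lambda|\le S(g),\qquad\text{and therefore}\qquad\hat\lambda\le S(K+g)\le Z.\tag{3.7}$$

On the whole sample space, $0\le\hat\lambda^\diamond\le D$ and $0\le\tilde\lambda\le Z$. There are three cases.

- If $Z>D$, then $\hat\lambda^\diamond$ and $\tilde\lambda$ both lie in $[0,Z]$.
- If $Z\le D$ and $A$ fails, then both lie in $[0,D]$.
- If $Z\le D$ and $A$ occurs, then (3.7) gives $\hat\lambda^\diamond=\hat\lambda$ and $|\hat\lambda^\diamond-\tilde\lambda|\le S(g)$.

In each case (3.5) holds. □

By (3.4), it remains to bound the first and last terms on the right-hand side of (3.5).

**Lemma 3.3** *We have $\|S(g)\|_p=o(r)$.*

**Proof.** Let $m:=\mathbf ES(g)$. Since $\eta\to0$, we have $g(u)\to0$ at every continuity point of $K$. Dominated convergence gives $\int g\to0$, so $m\to0$ by (3.2).

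Under Assumption 1.1 we have, moreover, $m=O(\eta)$. In case i), let $V(u)$ be the variation of $K$ over $(-\infty,u]$. Then
$$\int\omega(u)\,du\le\int\{V(u+\eta)-V(u-\eta)\}\,du=2\eta V(\infty).$$
As $\lambda$ is bounded near $s$, the first equality in (3.2) gives $m=O(\int g)=O(\eta)$. In case ii), $g\le c\eta J$ for a constant $c$, so $m\le c\eta\,\mathbf ES(J)=O(\eta)$.

Thus $m=o(r)$ under either hypothesis of the theorem, which settles $p=1$. For $p=2$, formula (3.3) and the bounds $g^2\le2Mg$ and $1/N\le r^2$ give
$$\mathbf E\{S(g)^2\}\le m^2+2M\tau m/N=o(r^2).\qquad\square$$

**Lemma 3.4** *We have $\|Z\,\mathbf I\{Z>D\}\|_p=o(r)$.*

**Proof.** By (3.2), $\mathbf EZ=O(1)$. Since $4h<\tau$, the variable $Z$ is $3M\tau/N$ times the number of points of $X$ in a non-random set. This number is Poisson with mean $\mu=O(N)$ and fourth central moment $\mu+3\mu^2$. Hence $\mathbf E(Z-\mathbf EZ)^4=O(N^{-2})$.

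For large $n$ we have $D\ge2\mathbf EZ$, and then $Z>D$ implies $Z\le2(Z-\mathbf EZ)$. Therefore
$$\mathbf E\big(Z^p\,\mathbf I\{Z>D\}\big)\le16D^{p-4}\,\mathbf E(Z-\mathbf EZ)^4=o(N^{-2}).$$
Finally, $N^{-2}\le r^p$ for both values of $p$. □

Taking norms in (3.5) and using (3.4) and Lemmas 3.3 and 3.4 proves Theorem 1.1. □

### 3.2 Proof of Theorems 1.2 and 1.3

Condition (1.3) is (1.2) with $p=1$ and $r=1$. By Theorem 1.1 and (3.2), $\mathbf E\hat\lambda^\diamond=\mathbf ES(K)+o(1)\to\lambda(s)$. This proves Theorem 1.2.

Now suppose that $\lambda''(s)$ exists and is finite. Then $\lambda$ is bounded near $s$ and, uniformly in $|u|\le1$,
$$\lambda(s+hu)=\lambda(s)+\lambda'(s)hu+\tfrac12\lambda''(s)h^2u^2+o(h^2).$$
For symmetric $K$ the linear term integrates to zero, so (3.2) gives
$$\mathbf E\tilde\lambda=\lambda(s)+\tfrac12\beta h^2+o(h^2)+O(1/T).\tag{3.8}$$
Condition (1.4) is (1.2) with $p=1$ and $r=h^2$. Since $h^2T\to\infty$, we have $1/T=o(h^2)$ and, for large $n$, $h^2\ge N^{-2}$. Theorem 1.1 gives $\mathbf E\hat\lambda^\diamond=\mathbf E\tilde\lambda+o(h^2)$, and (1.5) follows from (3.8). □

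### 3.3 Proof of Theorems 1.4 and 1.5

By Lemma 3.1, $N\,\mathbf{Var}\,\tilde\lambda=\tau\,\mathbf ES(K^2)\to\sigma^2$. The triangle inequality for the centred variables gives
$$\Big|\sqrt{\mathbf{Var}\,\hat\lambda^\diamond}-\sqrt{\mathbf{Var}\,\tilde\lambda}\,\Big|\le\|\hat\lambda^\diamond-\tilde\lambda\|_2.\tag{3.9}$$
Conditions (1.6) and (1.7) are (1.2) with $p=2$ and with $r=1$ and $r=N^{-1/2}$, respectively. By Theorem 1.1, the right-hand side of (3.9) is $o(1)$ in the setting of Theorem 1.4 and $o(N^{-1/2})$ in that of Theorem 1.5. Both theorems follow. □

### 3.4 Proof of Corollaries 1.1 and 1.2

Since (1.6) implies (1.3), Corollary 1.1 follows from Theorems 1.2 and 1.4.

The hypotheses of Corollary 1.2 imply Assumption 1.1 i). Theorem 1.1 with $p=2$ and $r=N^{-1/2}$ therefore gives $\mathbf E\hat\lambda^\diamond-\mathbf E\tilde\lambda=o(N^{-1/2})$. Since $1/T=h/N=o(N^{-1/2})$, formula (3.8) yields
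$$\mathbf E\hat\lambda^\diamond-\lambda(s)=\tfrac12\beta h^2+o(h^2+N^{-1/2}).$$
Squaring this and adding (1.8) proves (1.9). □

## References

Belitser, E., Serra, P. and van Zanten, H. (2013). Estimating the period of a cyclic non-homogeneous Poisson process. *Scand. J. Statist.* **40**, 204–218.

Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. *Biometrika* **87**, 545–557.

Helmers, R. and Mangku, I W. (2003). On estimating the period of a cyclic Poisson process. *IMS Lecture Notes Monogr. Ser.* **42**, 345–356.

Helmers, R., Mangku, I W. and Zitikis, R. (1999). Consistent estimation of the intensity function of a cyclic Poisson process. Report PNA-R9915, CWI, Amsterdam.

Helmers, R., Mangku, I W. and Zitikis, R. (2001). Statistical properties of a kernel type estimator of the intensity function of a cyclic Poisson process. Report PNA-R0102, CWI, Amsterdam. Journal version: *J. Multivariate Anal.* **92** (2005), 1–23.

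Helmers, R. and Zitikis, R. (1999). On estimation of Poisson intensity functions. *Ann. Inst. Statist. Math.* **51**, 265–280.

Kingman, J. F. C. (1993). *Poisson Processes.* Oxford University Press, Oxford.

Sendov, B. and Popov, V. A. (1988). *The Averaged Moduli of Smoothness.* Wiley, Chichester.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes Monogr. Ser.* **55**, 234–252.

Vere-Jones, D. (1982). On the estimation of frequency in point-process data. *J. Appl. Probab.* **19A**, 383–394.
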